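# The Separation Oracle Complexity of a Convex Set Whose Shape Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem

$$\text{find a point } x\in S,$$

where $S\subset\mathbb R^n$ is a convex set with nonempty interior that excludes the origin and is accessed through a separation oracle. Freund and Vera asked whether favorable complexity implies favorable geometry, and gave an answer for the worst member of certain families of sets. We answer the question for an individual set.

Suppose $S$ is known exactly, except for an orthogonal transformation and a dilation by a factor between $1/2$ and $2$. Let $N(S)$ be the number of calls that the best randomized algorithm needs against the worst oracle. Let $G(S)$ be the infimum of $R^2/\sigma^2+\sum_j\ln_+(\sigma/r_j)$ over $\sigma>0$ and over ellipsoids in $S$ with semi-axes $r_j$ and center at distance $R$ from the origin. We prove that $N(S)+n$ and $G(S)+n$ agree up to absolute constant factors for every $S$.

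The additive term $n$ cannot be removed in general. It disappears when $S$ lies in a circular cone with vertex at the origin and half-angle bounded away from $90^\circ$. The upper bound is attained by one deterministic method that is told only $\sigma$, and is told nothing when $S$ is a cone. Up to these qualifications, knowing the shape of a convex set saves only a constant factor in finding it.

## 1 Introduction, Motivation, and Discussion

This paper concerns the problem

$$\text{find a point } x\in S, \tag{1}$$

where $S\subset\mathbb R^n$ is convex, has nonempty interior, and is given by a separation oracle. Such an oracle is a fixed map. At a query point $x$ it either confirms that $x\in S$ or returns $(a,\beta)$ with $a^Tx\le\beta<a^Tz$ for all $z\in S$. The cost of an algorithm is the number of calls made until a query lands in $S$. Geometry is measured from a reference point, which we take to be the origin, and we assume $0\notin S$.

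Freund and Vera [8] proposed that the complexity of (1), the geometry of $S$, and the conditioning of $S$ should be equivalent. They proved that a set containing a large ball near the reference point is easy to find. For the converse they showed that certain families with unfavorable geometry contain a hard member. They set aside the converse for a single set, because an algorithm might hit that set by luck.

Worst-case bounds are now sharp. For sets containing a ball of radius $r$ centered within a known distance $R$, the complexity has order $1+n\ln(1+R^2/(nr^2))$; see Nemirovsky and Yudin [10], Braun, Guzmán and Pokutta [3], and, for all dimensions and randomized algorithms, Obozov and Gasnikov [11]. These results do not say how hard a given set is.

Luck can be excluded without changing the shape of the set. Call $\lambda US$ a *copy* of $S$ if $U$ is orthogonal and $1/2\le\lambda\le2$. We refer to every orthogonal map as a rotation. Define $N(S)$ to be the least $T$ such that some randomized algorithm solves (1) within $T$ calls, with probability at least $1/2$, for every copy of $S$ and every oracle for that copy. The algorithm may be designed for $S$.

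All copies have the same geometry relative to the reference point, up to the unit of length. For a cone, the copies are just its rotations. The definition is analogous to that of Afshani, Barbay and Chan [1], who permute a fixed point set. It differs from local minimax complexity [15], where the adversary may deform the instance.

### 1.1 Discussion of Main Results

Let $E$ be an ellipsoid with semi-axes $r_1,\dots,r_n>0$ and center at distance $R$ from the origin. With $\ln_+t=\max\{0,\ln t\}$, put

$$g(E,\sigma)=\frac{R^2}{\sigma^2}+\sum_{j=1}^n\ln_+\frac{\sigma}{r_j},\qquad G(S)=\inf\{g(E,\sigma):E\subset\operatorname{cl}S,\ \sigma>0\}. \tag{2}$$

The measure $G$ is invariant under rotations and dilations. It refines the aspect ratio $A(S)=\inf\{\|y\|/r:B(y,r)\subset\operatorname{cl}S\}\ge1$. Optimizing over $\sigma$ gives

$$0.84+\ln A(S)\le G(S)=O\big(n\ln(1+A(S)^2/n)\big). \tag{3}$$

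We also use a measure $\Lambda(S)\in[1,\infty]$ of how wide $S$ appears from the origin:

$$1/\Lambda(S)=\max_{\|e\|=1}\ \inf_{x\in S}\ e^Tx/\|x\| .$$

This is the cosine of the half-angle of the narrowest circular cone containing $S$, and is the coefficient of linearity of [7]. For bounded $S$, $\Lambda(S)$ is at most the ratio of the largest to the smallest distance from the origin to $S$.

**Theorem 1.1** *There are absolute constants $c_0,C_0>0$ such that, for every $n$ and every $S$ as above,*

$$c_0\max\left\{G(S)-C_0n,\ \frac{G(S)}{\Lambda(S)^2}\right\}\ \le\ N(S)\ \le\ 1+3200\,G(S).$$

Thus $N(S)+n$ and $G(S)+n$ always have the same order. When $\Lambda(S)$ is bounded, $N(S)$ and $G(S)$ have the same order in every dimension. The upper bound comes from a method that uses nothing about $S$ except a scale $\sigma$. The lower bound is the main contribution. It yields a hard oracle for a cone *itself*, against any algorithm that does not depend on the choice of orthonormal coordinates (Corollary 3.1).

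**Example 1.1** Let $S$ be an ellipsoid centered at a unit vector, with semi-axes $r_j\le1/2$. Then $\Lambda(S)\le2/\sqrt3$, and $N(S)$ has the order of $\min_{\sigma}\{\sigma^{-2}+\sum_j\ln_+(\sigma/r_j)\}$. Take $r$ small and $n\ge r^{-2}$. The three choices

$$r_j\equiv r,\qquad r_j=\min\{jr,1/2\},\qquad (r_j)=(r,1/2,\dots,1/2)$$

all have aspect ratio of order $1/r$. Their complexities have orders $r^{-2}$, $r^{-2/3}$ and $\ln(1/r)$.

The next two examples show that the qualifications in Theorem 1.1 are needed.

**Example 1.2** The open orthant has $N\ge n/12$, by Lemma 3.1 below with random coordinate signs. The closed orthant with its vertex removed has $N\le2$, because the normal returned at the origin belongs to the set. Both sets have $G=\Theta(n)$ and $\Lambda=\sqrt n$. Hence the exponent of $\Lambda$ cannot be lowered. Moreover, no measure that depends only on $\operatorname{cl}S$ can describe $N(S)$ without an additive term of order $n$.

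**Example 1.3** The slab $\{1\le x_1\le1+\varepsilon\}$ has $G\ge\ln(1/\varepsilon)$. If it is only rotated, the first call reveals its normal and the second call succeeds. So dilations are needed for general sets.

We outline the lower bound. A translated set can be hidden in a chain of nested random simplices. A rotation, however, also turns the thin directions of the set. When the semi-axes have different orders of magnitude, the obvious plane rotation can carry the set far outside the last simplex. We instead choose the rotation through a matrix square root, which controls the disturbance of each constraint. The Gaussian correlation inequality then shows that sufficiently many translations can be imitated in this way.

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 discusses conditioning and open questions.

**Notation.** Norms without subscripts are Euclidean. For $Q\succ0$, let $E(y,Q)=y+Q^{1/2}B(0,1)$ and $\|a\|_Q=\sqrt{a^TQa}$. Singular values are written $s_1\ge s_2\ge\cdots$ and are zero beyond the rank. An inequality is *valid* if it holds on $S$. We often write $G$ and $\Lambda$ for $G(S)$ and $\Lambda(S)$.

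## 2 Upper Bounds on Complexity of (1) via Regularized Inscribed Ellipsoids

For a closed convex set $P$ define

$$\Psi(y,Q)=\|y\|^2+\operatorname{tr}Q-n-\ln\det Q\ \ge 0,\qquad \psi(P)=\inf\{\Psi(y,Q):E(y,Q)\subset P\}.$$

The function $\Psi$ is convex in $(y,Q^{1/2})$ and has compact sublevel sets. For polyhedral cones, this optimization problem is the one underlying the Gaussian margin machines of Crammer, Mohri and Pereira [6]. We use it in place of the volume in the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [14]. Related determinant bounds appear in [4, 11].

Two comparisons connect $\Psi$ with (2). Given $E\subset\operatorname{cl}S$ and $\sigma>0$, reduce the semi-axes of $E/\sigma$ to at most $1$. This gives $E(y,Q)\subset\sigma^{-1}\operatorname{cl}S$ with

$$Q\preceq I,\qquad \Psi(y,Q)\le\|y\|^2-\ln\det Q\le2g(E,\sigma). \tag{4}$$

Conversely, $r^2-1-\ln r^2\ge2\ln_+(1/(2r))$ for all $r>0$. Evaluating $g$ at scale $1/2$ therefore shows that

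$$E(y,Q)\subset\theta\operatorname{cl}S\ \text{ for some }\theta>0\quad\Longrightarrow\quad G(S)\le4\Psi(y,Q). \tag{5}$$

> **Regularized Inscribed Ellipsoid Method with Scale $\sigma$**
>
> (a) Set $P=\mathbb R^n$.
>
> (b) Find $E(y,Q)\subset P$ with $\Psi(y,Q)\le\psi(P)+1/100$, and query $\sigma y$.
>
> (c) If $\sigma y\in S$, stop. Otherwise let $a$ be the returned normal, replace $P$ by $P\cap\{x:a^Tx\ge a^Ty\}$, and go to (b).

**Lemma 2.1** *Let $E(y,Q)\subset P$ with $\Psi(y,Q)\le\psi(P)+1/100$. If $a\ne0$ and $a^Ty-\beta\le\frac12\|a\|_Q$, then*

$$\psi(P\cap\{x:a^Tx\ge\beta\})\ge\psi(P)+1/100 .$$

**Proof:** Suppose that $E(y',Q')$ lies in the smaller set and $\Psi(y',Q')\le\psi(P)+1/100$. Write $Q=BB^T$ and $Q'=B\Theta^2B^T$, with $\Theta$ diagonal and positive. Let $\bar y=(y+y')/2$ and $w=(y'-y)/2$, and let $\bar\Psi$ be the average of the two values of $\Psi$. For a vector $u$, put $p=\|u\|_Q$ and $p'=\|u\|_{Q'}$.

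The ellipsoid $\bar y+\frac12B(I+\Theta)B(0,1)$ lies in $P$. Its value is at most

$$\bar\Psi-\sum_j\ln\frac{(1+\Theta_{jj})^2}{4\Theta_{jj}} .$$

Each term of the sum is nonnegative, hence at most $1/100$. This forces $\Theta_{jj}\ge0.81$, so $p'\ge0.81p$.

Next let $\tilde Q=B\Theta B^T+\frac12ww^T$. By the Cauchy–Schwarz inequality,

$$\|u\|_{\tilde Q}^2\le pp'+\tfrac12(u^Tw)^2\le\Big(\frac{p+p'}2\Big)^2+\Big(u^Tw+\frac{p'-p}2\Big)^2\le\max\{p-u^Tw,\ p'+u^Tw\}^2 .$$

Thus $E(\bar y,\tilde Q)$ lies in the convex hull of the two ellipsoids. Its value is at most $\bar\Psi-\ln(1+\frac12w^T(B\Theta B^T)^{-1}w)$. It follows that $(u^Tw)^2\le0.0202\,pp'$.

Taking $u=a$ gives $2a^Tw\le0.32p'$. But $a^Ty'-p'\ge\beta\ge a^Ty-p/2$ gives $2a^Tw\ge p'-p/2\ge0.38p'$, a contradiction. ∎

**Theorem 2.1** *For every ellipsoid $E\subset\operatorname{cl}S$, the method with scale $\sigma$ solves (1) within $1+200\,g(E,\sigma)$ calls. If $S$ is a cone, the method with any scale needs at most $1+200\,G(S)$ calls.*

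**Proof:** The set $P$ always contains $\sigma^{-1}\operatorname{cl}S$. By Lemma 2.1, the method makes at most $1+100\,\psi(\sigma^{-1}\operatorname{cl}S)$ calls. Now apply (4). For a cone, $\sigma^{-1}\operatorname{cl}S$ does not depend on $\sigma$. ∎

Every copy of $S$ contains an ellipsoid $E'$ with $g(E',\sigma/2)\le16g(E,\sigma)$. This proves the upper bound in Theorem 1.1.

If no scale is supplied, some extra cost is unavoidable [8, Theorem 3.2]. The lifting used in [8] makes that cost additive.

**Theorem 2.2** *A single algorithm, given only the oracle, solves (1) within $O(1+g(E,\sigma)+|\ln R|)$ calls, simultaneously for all $E\subset\operatorname{cl}S$ and $\sigma>0$. Here $R$ is the distance from the origin to the center of $E$.*

**Proof:** For $T=1,2,4,\dots$, run the method with scale $1$ for $1+1900T$ steps on the cone

$$W_T=\{(w,\theta):\theta>0,\ e^{-T}w/\theta\in S\}.$$

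A cut for $W_T$ costs at most one call for $S$ [8, Section 2].

Write $g=g(E,\sigma)$ and suppose $T\ge\max\{1,g,|\ln\sigma|\}$. Take $(y,Q)$ from (4), and put $\theta=e^{-T}/\sigma\in[e^{-2T},1]$ and $z=(y,\theta)$. The cone $\operatorname{cl}W_T$ contains $E(y,Q)\times\{\theta\}$. It therefore contains $E(2z,\hat Q)$, where $\hat Q=\operatorname{diag}(Q,0)+zz^T/(1+\|z\|^2)$.

We have $\operatorname{tr}\hat Q\le n+1$ and $\det\hat Q=\theta^2\det Q/(1+\|z\|^2)$. Hence

$$\Psi(2z,\hat Q)\le5\|z\|^2-\ln\det Q+4T\le19T,$$

and this stage succeeds. Finally, we may assume $\sigma\le R$ at the price of increasing $g$ by $1$. Then $|\ln\sigma|\le|\ln R|+g$. ∎

## 3 Lower Bounds on Complexity of (1) for Copies of a Single Set

**Theorem 3.1** *There are absolute constants $c_0,C_0>0$ with the following property. Put $\underline G=\max\{G-C_0n,\ G/\Lambda^2\}$ and suppose $\underline G\ge C_0$. Then there is a distribution on finitely many copies of $S$, each equipped with an oracle, on which every randomized algorithm making at most $c_0\underline G$ calls succeeds with probability at most $e^{-c_0\underline G}$. If $S$ is a cone, or if $G\ge C_0\ln A(S)$, the copies can be taken with $\lambda=1$.*

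Since $N(S)\ge1$, this gives the lower bound in Theorem 1.1 after decreasing $c_0$.

We first interpret the result. Call an algorithm *coordinate-free* if rotating the set and its oracle rotates the sequence of queries, in distribution. The perceptron, ellipsoid and center-of-gravity methods, started from the origin or a ball around it, have this property. So does the method of Section 2 with exact minimizers. Rotating a hard copy back gives the converse for a single set.

**Corollary 3.1** *Suppose $\underline G\ge C_0$, and either $S$ is a cone or $G\ge C_0\ln A(S)$. For every coordinate-free algorithm there is an oracle for $S$ itself on which the probability of success within $c_0\underline G$ calls is at most $e^{-c_0\underline G}$. Without the second assumption, the same holds for $\lambda S$ for some $\lambda\in[1/2,2]$.*

The rest of this section proves Theorem 3.1. We may assume throughout that $G$ exceeds a large absolute constant.

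### 3.1 Nested Resisting Oracles

We use a randomized resisting oracle in the tradition of [10]. A *chain of length $D$* is a sequence of open polyhedra $\mathbb R^n=X_0\supset X_1\supset\cdots\supset X_D$ generated by $D$ successive finite random choices. We require that $X_j$ and its defining inequalities depend only on the first $j$ choices, and that

$$\Pr(x\in X_j\mid\text{first }j-1\text{ choices})\le2/3\qquad\text{for every }x .$$

**Lemma 3.1** *Suppose that, with probability at least $e^{-D/16}$, the last set of a chain contains a copy of $S$. Then there is a distribution on finitely many copies with oracles on which any algorithm making at most $D/12$ calls succeeds with probability at most $e^{-D/16}$.*

**Proof:** At $x\notin X_D$, let the oracle return a violated inequality of the first $X_j$ that excludes $x$. When $X_D$ contains a copy, fix one and complete this map to an oracle for it in any way.

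Fix the coins of the algorithm, and run it until it queries a point of $X_D$. Reveal the $j$th choice only when first needed, that is, when a query lies in $X_{j-1}$. That query is determined by the earlier choices. It therefore lies in $X_j$ with conditional probability at most $2/3$, in which case we say that level $j$ is passed. A revealed level that is not passed ends a call.

Reaching $X_D$ within $D/12$ calls requires at least $11D/12$ passes. By the Azuma–Hoeffding inequality this has probability at most $e^{-D/8}$. Now condition on the event that $X_D$ contains a copy. ∎

### 3.2 A Certificate of Unfavorable Geometry

Let $\alpha=1/1500$.

**Lemma 3.2** *If $G\ge8$, there are $\theta\ge0$ and $m$ valid inequalities $a_i^Tx\ge\beta_i$, where $20G\le m\le21G$, with the following properties. Let $b=\sum_ia_i$, and let $\mathbf A$ be the matrix with rows $a_i^T$. Then*

*(i) $\|b\|=1$, $\sum_i\beta_i=0$, and $a_i^Tb=(1+\theta\beta_i)/m$ for every $i$;*

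*(ii) $b^Ty>0$ and $\|y\|\le2\Lambda\,b^Ty$ for every $y\in S$;*

*(iii) $\sum_j\ln_+\big(32\sqrt m\,s_j(\mathbf A)\big)\ge\alpha m$.*

**Proof:** Put $h=G/20$. For a finite list $F$ of valid inequalities and $\theta\ge0$, let

$$P_F(\theta)=\{x:a^Tx\ge\theta\beta\ \text{ for all }(a,\beta)\in F\}.$$

*Step 1: one value of $\theta$.* We claim that adding at most $5G+1$ inequalities to any list makes $\psi(P_F(\theta))>h$. Suppose $\psi(P_F(\theta))\le h$, and let $(y,Q)$ attain it.

Assume that every valid $(a,\beta)$ satisfies $a^Ty-\theta\beta\ge\frac12\|a\|_Q$. If $\theta>0$, then $E(2y,Q)\subset2\theta\operatorname{cl}S$, and (5) gives $G\le16h$. If $\theta=0$, then $E(2y+\theta'x^0,Q)\subset\theta'\operatorname{cl}S$ for all $x^0\in S$ and $\theta'>0$. Letting $\theta'\to0$ again gives $G\le16h$. Both are impossible.

So some valid inequality fails this test. By Lemma 2.1, adding it raises $\psi$ by at least $1/100$. The claim follows.

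*Step 2: all values of $\theta$.* We find a list $F$ of size at most $10G+3$ such that

$$\psi(P_F(\theta))>h\qquad\text{for every }\theta\ge0 . \tag{6}$$

If $0\notin\operatorname{cl}S$, start every list in Step 1 with the same valid inequality having $\beta>0$. The sets $\{\theta\ge0:\psi(P_F(\theta))\le h\}$ are then compact intervals, because the constraints $\|Q^{1/2}a\|\le a^Ty-\theta\beta$ are convex in $(y,Q^{1/2},\theta)$. By Step 1 these intervals have no common point. By Helly's theorem on the line, two of them are disjoint. Merge the two lists.

If $0\in\operatorname{cl}S$, let $K$ be the closed conic hull of $S$. Its interior is the increasing union of the sets $t\operatorname{int}S$, $t>0$, so $G(K)=G(S)$ by compactness of ellipsoids. Apply Step 1 to $K$. All its inequalities may be taken with $\beta=0$, and (6) follows.

*Step 3: centering.* Choose a unit vector $e$ with $e^Ty>0$ and $e^Ty\ge\|y\|/\Lambda$ on $S$. If $\Lambda=\infty$, use the normal returned by an oracle at the origin. Pad $F$ by repetition to size $m/2=\lceil10G\rceil+3$, and append $m/2$ copies of $e^Tx\ge0$. Maximize

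$$\sum_i\ln(a_i^Tx-\theta\beta_i)-\frac{\|x\|^2}{2m}$$

over $x$ and $\theta\ge0$. The maximum is attained, since either some $\beta_i$ is positive or all are zero. Rescale the inequalities so that every slack at the maximizer equals $1$.

The optimality conditions give $x=mb$, $\sum_i\beta_i\ge0$ and $\theta\sum_i\beta_i=0$. Summing the slacks gives $\|b\|=1$. The copies of $e$ now sum to $e/(2e^Tb)$, so $b^Ty\ge e^Ty/2$ on $S$. This proves (ii).

The set $\{x+z:\|\mathbf Az\|\le1\}$ lies in $P_F(\theta)$. Divide it by $\sigma=\sqrt{1000m}$ and reduce its semi-axes to at most $1$. Then (6) yields

$$\frac m{420}\le h<\frac m{1000}+2\sum_j\ln_+\big(\sigma s_j(\mathbf A)\big),$$

which proves (iii). If $\sum_i\beta_i>0$, then $\theta=0$, and we lower one $\beta_i$ to make the sum zero. This gives (i). ∎

Fix this certificate. We distinguish three cases according to its singular values.

### 3.3 One Dominant Direction

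**Case I: $\ln(32\sqrt m\,s_1(\mathbf A))\ge\alpha m/6$.** Since $m$ is large, some row has $\|a_i\|\ge e^{\alpha m/7}$. On $S$ we have $0\le a_i^Ty-\beta_i\le b^Ty$. Dividing by $\pm\|a_i\|$ gives a unit vector $u$ and a number $\bar\beta\ge0$ with

$$|u^Ty-\bar\beta|\le\varepsilon\,b^Ty\quad(y\in S),\qquad \varepsilon=1/\|a_i\|\le e^{-\alpha m/7}.$$

Put $f=b+u$. Then $\|f\|\le2$, and on $S$ we have $0<b^Ty\le2f^Ty$ and $|u^Ty|\le f^Ty$.

For $0<t<1/8$, define $T_t$ on $\operatorname{span}\{u,f\}$ by

$$T_t=(1+tu^Tf)I+t(uf^T-fu^T).$$

This is a rotation multiplied by $\lambda_t=\|u+tf\|\in[3/4,5/4]$. Extend it by $\lambda_tI$ on the orthogonal complement. If $y=T_tx\in S$, direct calculation gives

$$u^Ty=u^Tx+tf^Tx,\qquad \lambda_t^2f^Tx=f^Ty+t\|f\|^2u^Ty\ge\tfrac12f^Ty .$$

Hence $f^Ty\le4f^Tx$. On the copy $T_t^{-1}S$ we therefore have $f^Tx>0$ and

$$|\zeta(x)-t|\le8\varepsilon,\qquad\text{where }\zeta(x)=(\bar\beta-u^Tx)/f^Tx .$$

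Start with $I_0=(0,1/8)$, and let $I_j$ be a random open half of $I_{j-1}$. The sets $X_j=\{x:f^Tx>0,\ \zeta(x)\in I_j\}$, $j\ge1$, form a chain. Take $D=\lfloor\log_2(1/(256\varepsilon))\rfloor$ and let $t$ be the midpoint of $I_D$. Then $T_t^{-1}S\subset X_D$, so Lemma 3.1 applies with $D=\Omega(m)$.

This is the only case that uses dilations. If $B(y,r)\subset\operatorname{cl}S$, then $r\|a_i\|\le a_i^Ty-\beta_i\le\|y\|$. Thus Case I implies $\ln A(S)\ge\alpha m/7$, and it cannot occur when $G\ge C_0\ln A(S)$ with $C_0$ large.

### 3.4 From Translations to Rotations

Assume from now on that Case I fails. We first make the inequalities homogeneous.

If $\beta_i=0$, put $a_i'=a_i$. If some $\beta_i\neq0$, let $\kappa=\sum_i\beta_i^+=\sum_i\beta_i^-$ and $u_\pm=\kappa^{-1}\sum_{\pm\beta_i>0}a_i$. Then $u_\pm^Ty\ge\pm1$ on $S$, and $u_\pm^Tb\ge\pm\theta/m$ by (i). For $\beta_i\ne0$ put

$$a_i'=\tfrac12\big(a_i+\beta_i^-u_++\beta_i^+u_-\big).$$

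The inequalities $a_i'^Ty\ge0$ are valid, $\sum_ia_i'=b$, and $a_i'^Tb>0$.

Write $a_i'=h_ib+v_i$ with $v_i\in b^\perp$, and let $V$ have rows $v_i^T$. Then $h_i>0$, $\sum_ih_i=1$ and $\sum_iv_i=0$. For $b^Tx>0$, define the central projection $\pi(x)=x/b^Tx-b\in b^\perp$. Every $z\in\pi(S)$ satisfies

$$v_i^Tz\ge-h_i,\qquad \|Vz\|_1\le2,\qquad \|z\|\le2\Lambda . \tag{7}$$

The matrix $V$ is obtained from $\mathbf A$ by halving some rows and adding a matrix of rank at most three. Hence $s_j(V)\ge s_{j+3}(\mathbf A)/2$. Put $\rho_j=64\sqrt m\,s_j(V)$, and let $d$ be the number of indices with $\rho_j>1$. Since Case I fails, (iii) gives

$$\sum_{j\le d}\ln\rho_j\ge\alpha m/2 . \tag{8}$$

Any chain of polyhedra in $b^\perp$ pulls back under $\pi$ to a chain in $\mathbb R^n$. We may therefore work in $b^\perp$. The next lemma describes how rotations act there.

**Lemma 3.3** *Let $c\in b^\perp$ with $\|c\|\le1/2$. Let $M$ be a linear map of $b^\perp$ such that $MM^T=I+cc^T$ and $|c^TMz|\le1/4$ on $\pi(S)$. Then there is a rotation $U$ such that every $y\in S$ satisfies $b^TUy>0$ and*

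$$\pi(Uy)=c+\xi M\pi(y)\qquad\text{for some }\xi\in(0,2].$$

**Proof:** Put $\omega=\sqrt{1+\|c\|^2}$. Define $Ub=(b+c)/\omega$, and $Uz=M^{-T}z-(c^TM^{-T}z)b$ for $z\in b^\perp$. Then $\|Uz\|=\|z\|$ and $Uz\perp Ub$, so $U$ is orthogonal. Since $M^{-T}=(I+cc^T)^{-1}M$, the vector $x=U(b+z)$ satisfies

$$b^Tx=\omega^{-1}-\omega^{-2}c^TMz,\qquad x-(b^Tx)(b+c)=Mz .$$

For $z\in\pi(S)$ the first quantity is at least $1/2$. Take $\xi=1/b^Tx$. ∎

We also need a standard consequence of volume sampling; see Avron and Boutsidis [2].

**Lemma 3.4** *If a matrix with $m$ rows has $s_{2k-1}>0$, then some $k$ of its rows have an invertible Gram matrix $\Gamma$ with $\operatorname{tr}\Gamma^{-1}\le m/s_{2k-1}^2$.*

**Proof:** Let $e_k$ be the $k$th elementary symmetric function of the numbers $s_j^2$. Summing over all sets of $k$ rows gives $\sum\det\Gamma=e_k$ and $\sum\operatorname{tr}\operatorname{adj}\Gamma=(m-k+1)e_{k-1}$. Some set therefore has $\operatorname{tr}\Gamma^{-1}\le me_{k-1}/e_k$. Finally, $ke_k\ge e_{k-1}\sum_{j\ge k}s_j^2\ge ke_{k-1}s_{2k-1}^2$. ∎

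Let $L\subset b^\perp$ be the span of the first $d$ right singular vectors of $V$. Define

$$\varphi_i(z)=v_i^Tz+2h_i+1/m,\qquad \mathcal P=\{z\in b^\perp:\varphi_i(z)>0\text{ for all }i\}.$$

Note that $\sum_i\varphi_i\equiv3$. The following lemma is the main step. It makes no assumption on the spread of the singular values.

**Lemma 3.5** *There is a set $\mathcal G\subset L$ with the following properties.*

*(a) For every $c\in\mathcal G$ there is a rotation $U$ with $US\subset\pi^{-1}(c+\mathcal P)$.*

*(b) For every finitely supported random vector $c\in L$ there is a fixed $\bar c\in L$ with*

$$\Pr(c-\bar c\in\mathcal G)\ge2^{-d}\exp\big(-10^6\,m\,\mathbb E\|c\|^2\big).$$

**Proof:** Use the singular vectors as coordinates on $L$. Then $V|_L=O\Delta$, where $O$ has $d$ orthonormal columns and $\Delta$ is diagonal with entries exceeding $1/(64\sqrt m)$. Let $o_i^T$ be the rows of $O$. For $z\in b^\perp$ we have $O^TVz=\Delta z_L$, where $z_L$ is the projection of $z$ on $L$. Define

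$$Y_c=\int_0^\infty e^{-t\Delta^2}\Delta cc^T\Delta\,e^{-t\Delta^2}dt,\qquad q_i(c)=o_i^TY_co_i+\frac{(o_i^T\Delta^{-1}c)^2}{4096\,m}.$$

Each $q_i$ is a positive semidefinite quadratic form, and $\sum_io_i^TY_co_i=\operatorname{tr}Y_c=\|c\|^2/2$. With $\mu=1/800$, let

$$\mathcal G=\{c\in L:q_i(c)\le\mu^2/m\text{ for all }i\}.$$

(a) Let $c\in\mathcal G$, so that $\|c\|^2\le2\mu^2$. Put

$$Z=\Delta^{-1}\big(\Delta^2(I+cc^T)\Delta^2\big)^{1/2}\Delta^{-1}.$$

This is the optimal transport map between two Gaussian distributions [12], and it satisfies $Z\Delta^2Z=\Delta(I+cc^T)\Delta$. Let $M=\Delta^{-1}Z\Delta$ on $L$, and let $M$ be the identity on the complement of $L$ in $b^\perp$. Then $MM^T=I+cc^T$.

The matrix square root is monotone, so $Y=Z-I\succeq0$. Moreover,

$$\Delta^2Y+Y\Delta^2=\Delta cc^T\Delta-Y\Delta^2Y\preceq\Delta cc^T\Delta .$$

Multiplying on both sides by $e^{-t\Delta^2}$ and integrating gives $Y\preceq Y_c$. Thus $OYO^T$ is positive semidefinite with diagonal entries at most $\mu^2/m$. All its entries are therefore at most $\mu^2/m$ in absolute value.

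For $z\in\pi(S)$ we have $V(M-I)z=OYO^TVz$. By (7),

$$v_i^TMz\ge-h_i-2\mu^2/m,\qquad \|VMz\|_1\le3 .$$

Also $\|O\Delta^{-1}c\|_\infty\le64\mu$, so

$$|c^TMz|=|(O\Delta^{-1}c)^TVMz|\le192\mu<1/4 .$$

Lemma 3.3 now applies. Since $\xi Mz\in\mathcal P$ for $0<\xi\le2$, part (a) follows.

(b) Let $\gamma$ be a Gaussian vector in $L$, independent of $c$, with mean zero and covariance $\tau^2I$, where $\tau^2=\mu^2/(3m)$. We have $\mathbb EY_\gamma=\tau^2I/2$, so $\mathbb Eq_i(\gamma)\le\mu^2\|o_i\|^2/(2m)$. Since $\|o_i\|\le1$, Markov's inequality gives

$$\Pr\big(q_i(\gamma)\le\mu^2/m\big)\ge1-\|o_i\|^2/2\ge2^{-\|o_i\|^2}.$$

The Gaussian correlation inequality of Royen [13] states that a centered Gaussian measure of an intersection of closed, origin-symmetric convex sets is at least the product of their measures. As $\sum_i\|o_i\|^2=d$, it gives $\Pr(\gamma\in\mathcal G)\ge2^{-d}$.

We finish with the shift argument used by Kuelbs and Li [9]. Because $\mathcal G$ is symmetric, pairing $x$ with $-x$ in the Gaussian integral gives

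$$\Pr(c-\gamma\in\mathcal G\mid c)\ge e^{-\|c\|^2/(2\tau^2)}\Pr(\gamma\in\mathcal G).$$

Take expectations, apply Jensen's inequality, and use $1/(2\tau^2)\le10^6m$. Some value $\bar c$ of $\gamma$ does at least as well as the average. ∎

### 3.5 Few Active Directions

**Case II: $d\le\eta m$.** Here $\eta>0$ is a small absolute constant, fixed below. We construct a chain that hides a translation of $\mathcal P$, and then apply Lemma 3.5.

*Groups of constraints.* For each $p\ge0$ with $3\cdot2^p-2\le d$, put $k_p=2^p$ and $\ell_p=\ln\rho_{3k_p-2}$. The index blocks $[3k_p-2,\,6k_p-3]$ cover $1,\dots,d$, so (8) gives $\sum_p3k_p\ell_p\ge\alpha m/2$.

Call $p$ *good* if $\ell_p\ge(\alpha/50)\sqrt{m/k_p}$. The other indices contribute at most $(3\alpha/50)\sum_p\sqrt{mk_p}\le\alpha m/4$ to this sum. Put $t_p=\lfloor k_p\ell_p/6\rfloor$ for good $p$, and $t_p=0$ otherwise. Since $m$ is large, $t_p\ge k_p\ell_p/12$ for good $p$. Hence

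$$D:=\sum_pt_p\ge\alpha m/144 . \tag{9}$$

We choose sets $J_p$ of $k_p$ rows successively. Let $L_p$ be the subspace of $L$ orthogonal to all rows chosen earlier. Its codimension in $L$ is at most $k_p-1$, so $s_{2k_p-1}(V|_{L_p})\ge s_{3k_p-2}(V)$. By Lemma 3.4, we can choose $J_p$ so that the Gram matrix $\Gamma_p$ of the projections of its rows on $L_p$ satisfies

$$\operatorname{tr}\Gamma_p^{-1}\le4096\,m^2e^{-2\ell_p}. \tag{10}$$

*Nested simplices for one group.* Fix $p$ and abbreviate $J=J_p$, $k=k_p$ and $t=t_p$. Put $\varphi_0=3-\sum_{i\in J}\varphi_i$. Since $k<m$, this function is positive on $\mathcal P$. Let

$$\delta=\frac3{2(k+1)},\qquad B_j=3(1-\delta)^{j-t}\quad(0\le j\le t).$$

Draw $i_1,\dots,i_t$ independently and uniformly from $J\cup\{0\}$. Define vectors $l^j$, indexed by $J\cup\{0\}$, as follows. Every entry of $l^0$ is $(3-B_0)/(k+1)$, and $l^j$ is obtained from $l^{j-1}$ by adding $\delta B_{j-1}$ to entry $i_j$. Let

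$$\mathcal T_p^j=\{z\in b^\perp:\varphi_i(z)>l_i^j\text{ for all }i\in J\cup\{0\}\}.$$

At a point of $\mathcal T_p^{j-1}$, the $k+1$ slacks are positive and sum to $B_{j-1}$. Fewer than $1/\delta=2(k+1)/3$ of them exceed $\delta B_{j-1}$. So any given point lies in $\mathcal T_p^j$ with conditional probability at most $2/3$.

The vector $l^t$ has mean zero, and its entries sum to zero. Let $c^p$ be the shortest vector in $L_p$ with $v_i^Tc^p=l^t_i$ for $i\in J$. Then $\mathbb Ec^p=0$ and $c^p+\mathcal P\subset\mathcal T_p^t$.

Since $\delta\le3/4$, we have $B_0\le3e^{2\delta t}\le3e^{3t/k}$. The covariance of $l^t$ is therefore at most

$$\frac{t\delta^2B_0^2}{k+1}\,I\preceq\frac{21\,t\,e^{6t/k}}{k^3}\,I .$$

Using (10) and $6t/k\le\ell_p$, we obtain

$$m\,\mathbb E\|c^p\|^2\le10^5\,t_p\,(m/k_p)^3e^{-\ell_p}. \tag{11}$$

*The complete chain.* Process the groups independently, in increasing order of $p$. At step $j\ge1$ of group $p$, intersect the current set with $\mathcal T_p^j+\sum_{q<p}c^q$. This produces a chain of length $D$ in $b^\perp$.

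Put $c=\sum_pc^p$. For $q>p$, the vector $c^q$ is orthogonal to the rows in $J_p$, so translation by it preserves $\mathcal T_p^j$. Consequently the last set of the chain contains $c+\mathcal P$.

Every group has $m/k_p\ge1/\eta$, and the $c^p$ are independent with mean zero. By (11),

$$m\,\mathbb E\|c\|^2\le10^5\epsilon(\eta)D,\qquad \epsilon(\eta):=\sup_{x\ge1/\eta}x^3e^{-\alpha\sqrt x/50}.$$

By (9), $d\le144\eta D/\alpha$. As $\epsilon(\eta)\to0$ when $\eta\to0$, we can fix $\eta$ so that

$$10^{11}\epsilon(\eta)+144\eta/\alpha\le1/16 .$$

Translate the whole chain by $-\bar c$, with $\bar c$ from Lemma 3.5, and pull it back under $\pi$. With probability at least $e^{-D/16}$, its last set contains a rotation of $S$. Lemma 3.1 applies with $D=\Omega(m)$.

### 3.6 Many Active Directions

**Case III: $d>\eta m$.** Now $G\le m<n/\eta$. For large $C_0$ we thus have $\underline G=G/\Lambda^2$, and the hypothesis $\underline G\ge C_0$ makes $\Lambda$ finite.

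Put $k=\lceil d/2\rceil$. Lemma 3.4 gives a set $J$ of $k$ rows of $V$ whose Gram matrix satisfies $\operatorname{tr}\Gamma^{-1}\le4096m^2$. Let

$$D=\lfloor10^{-11}\eta^3m/\Lambda^2\rfloor .$$

Then $D\le k/40$, and $D\ge12$ if $C_0$ is large.

Draw $i_1,\dots,i_D$ independently and uniformly from $J$, and let $N_i$ count the occurrences of $i$. Let $c\in b^\perp$ be the shortest vector with

$$v_i^Tc=\frac{20}k\Big(N_i-\frac Dk\Big)\qquad(i\in J).$$

The counts have covariance at most $(D/k)I$, so

$$\mathbb E\|c\|^2\le400\cdot4096\,\frac{Dm^2}{k^3}\le\frac1{512\Lambda^2}.$$

Thus $\|c\|\le1/(16\Lambda)$ with probability at least $1/2\ge e^{-D/16}$.

On this event, (7) gives $|c^Tz|\le1/8$ on $\pi(S)$. Apply Lemma 3.3 with

$$M=(I+cc^T)^{1/2}=I+\frac{cc^T}{1+\sqrt{1+\|c\|^2}} .$$

Every point of $\pi(US)$ then has the form $z'=\chi c+\xi z$, with $z\in\pi(S)$, $7/8\le\chi\le9/8$ and $0<\xi\le2$.

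Put $\tilde\varphi_i(z')=v_i^Tz'+2h_i+40D/k^2$. We have $\sum_{i\in J}v_i^Tc=0$, while (7) and $\sum_iv_i=0$ give $\sum_{i\in J}v_i^Tz\le1$. It follows that

$$\tilde\varphi_i(z')>10N_i/k\quad(i\in J),\qquad \sum_{i\in J}\tilde\varphi_i(z')\le5 .$$

For $j\ge1$, define the $j$th set of a chain in $b^\perp$ by

$$\tilde\varphi_i>0\ \ (i\in J),\qquad\sum_{i\in J}\tilde\varphi_i<6,\qquad\tilde\varphi_{i_1},\dots,\tilde\varphi_{i_j}>10/k .$$

At a point satisfying the first two conditions, fewer than $3k/5$ indices have $\tilde\varphi_i>10/k$. So this is indeed a chain, and on the event above its last set contains $\pi(US)$. Lemma 3.1 applies with $D=\Omega(G/\Lambda^2)$.

In all three cases $D=\Omega(\underline G)$. Dilations were used only in Case I, and they leave a cone unchanged. This proves Theorem 3.1. ∎

## 4 Discussion and Further Questions

### 4.1 On Conditioning

For a cone $K$, the aspect ratio $A(K)$ is the condition number of Goffin, Cheung and Cucker [5]. It is the reciprocal of the distance to infeasibility of the normalized inequalities describing $K$, under row-wise perturbations. The measure $G$ is equivalent to the best trade-off between this condition number and the cost of preconditioning.

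**Proposition 4.1** *For every convex cone $K$ with nonempty interior and $0\notin K$,*

$$G(K)\le\inf_{H\succeq I}\big\{A(HK)^2+\ln\det H\big\}\le9\,G(K).$$

**Proof:** If $B(z,1)\subset\operatorname{cl}HK$, then $E(H^{-1}z,H^{-2})\subset\operatorname{cl}K$. Taking $\sigma=1$ proves the first inequality.

For the second, it suffices to consider $E(y,Q)\subset\operatorname{cl}K$ with $Q\preceq I$ and $\sigma=1$. Obtain $Q'$ from $Q+yy^T$ by reducing its eigenvalues to at most $1$. Then

$$E(2y,Q')\subset\operatorname{cl}K,\qquad\det Q'\ge\det Q,\qquad y^TQ'^{-1}y\le\|y\|^2+1 .$$

The choice $H=Q'^{-1/2}$ bounds the infimum by $4G(K)+4$, which is at most $9G(K)$ by (3). ∎

Together with Theorem 1.1, this gives a form of the three-way equivalence sought in [8] for each individual cone. It holds up to an additive term of order $n$, and without that term when $\Lambda(K)$ is bounded.

### 4.2 On Wide Sets of Low Complexity

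Theorem 1.1 leaves the order of $N(S)$ undetermined only when $G(S)=O(n)$ and $\Lambda(S)$ is large. Example 1.2 shows that in this range the complexity can depend on which boundary points belong to $S$. We do not know whether some single algorithm is nevertheless within a constant factor of $N(K)$ for every cone $K$.

Our results count oracle calls only, and the constants in the lower bound are far from practical. It would be useful to find a proof with moderate constants, and a method attaining Theorem 2.1 with inexpensive iterations.
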